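# Algorithms and a tight lower bound for inverse obnoxious p-center location problems on networks

Claude

*Autonomous unpublished manuscript*

**Abstract** In the inverse obnoxious $p$-center location problem, the lengths in a network with $m$ edges are modified, within bounds and at minimum linear cost, until $p$ prescribed interior points form an optimal maximin location. The criterion involves the distances between the facilities and their distances to the vertices, the latter divided by a constant $\rho$. For unweighted networks and fixed $\rho\ge 1/2$ we solve the problem in $\mathcal O((m+p^2\alpha(p))\,p^{1/3}\log(m+p))$ time, where $\alpha$ is the inverse Ackermann function. If all points lie on one edge, $\mathcal O(m+p)$ time suffices, which includes the theorem of Alizadeh and Burkard for $p=1$. For every fixed $p\ge2$ our running time is $\mathcal O(m\log m)$, and we prove that this is optimal for algebraic computation trees. For rational $\rho<1/2$ and $p$ part of the input, feasibility is co-$\mathcal{NP}$-hard. With two different vertex weights, the problem is $\mathcal{NP}$-hard already for $p=1$.

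**Keywords** Obnoxious center location · Multi-facility location · Inverse optimization · Levels in arrangements · Computational complexity

## 1 Introduction

An undesirable facility should be far from the customers. If several such facilities are built, they should also be far from each other, so that their effects do not accumulate. The maximin model of Tamir (1991, 2006) combines these requirements: it maximizes the smallest of the weighted facility–customer and facility–facility distances. The inverse problem starts from given locations and asks for the cheapest change of the network that makes them optimal.

Alizadeh and Burkard (2013) solved the inverse problem for one facility on an unweighted network with $m$ edges in $\mathcal O(m)$ time. Later work treats a facility at a vertex (Alizadeh and Etemad 2018), Chebyshev and Hamming costs (Hasanzadeh et al. 2024), and budget-constrained reverse models (Alizadeh and Etemad 2016; Etemad and Alizadeh 2018). These papers concern a single facility. Several facilities have been considered for the obnoxious *median* objective on trees (Nguyen 2015; Alizadeh et al. 2018), following Gassner (2008). We know of no earlier algorithm for the inverse maximin problem with two or more facilities.

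For one facility, the problem reduces to minimizing a convex function of one variable. For several facilities, one must also choose an integer allocation which certifies that no better location exists, and the resulting function is not convex. This also distinguishes our problem from the related inverse apportionment problem of Kawane et al. (2026), in which the integer allocation is prescribed.

We extend the theorem of Alizadeh and Burkard to any number $p$ of facilities. Suppose that the prescribed points occupy $q$ edges and that the parameter $\rho$ of the model is a constant with $\rho\ge1/2$. This includes the case $\rho=1$, where all distances count equally. We obtain the following bounds.

| Prescribed points | Time |
|---|---|
| on one edge (in particular, $p=1$) | $\mathcal O(m+p)$ |
| any fixed number $p\ge2$ | $\Theta(m\log m)$, with the lower bound for algebraic computation trees |
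| arbitrary | $\mathcal O((m+pq\,\alpha(p))\,q^{1/3}\log(m+p))$ |

The first row follows from our optimality criterion by the method of Alizadeh and Burkard. The other two rows are the main contribution.

Section 2 defines the problem and proves the optimality criterion. Section 3 develops the algorithm. Section 4 proves the lower bound and the hardness results for $\rho<1/2$ and for vertex weights. Section 5 lists open questions.

## 2 The obnoxious p-center location problem and its inverse model on networks

Let $G=(V,E)$ be a connected undirected network with $m$ edges of positive length, and let $d$ be the shortest path distance between its points. Fix a constant $\rho>0$. For points $X=(x_1,\dots,x_p)$ of $G$ put

$$F(X)=\min\Big\{\frac1\rho\min_{v\in V,\ i}d(v,x_i),\ \min_{i\ne j}d(x_i,x_j)\Big\}.\tag{1}$$

A maximizer of $F$ is an *obnoxious $p$-center*. For $p=1$ the second term is absent and $\rho$ is irrelevant, so this is the usual obnoxious center.

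Let $S$ be a set of $p$ distinct interior points of edges, of which $p_e$ lie on $e$. Call $e$ *occupied* if $p_e>0$ and *free* otherwise, and let $q$ be the number of occupied edges. The points of $S$ cut $e$ into a set $J_e$ of $p_e+1$ *parts*. There are $N=m+p$ parts in total.

Part $j$ has a length $\ell_j>0$, cost coefficients $c_j^+,c_j^-\ge0$, and bounds $u_j^+\ge0$ and $0\le u_j^-\le\ell_j$. We write $a_j=\ell_j-u_j^-$ and $(x)^+=\max\{x,0\}$. The *inverse obnoxious $p$-center location problem* ($p$-IOCP) asks for positive lengths $\tilde\ell_j$ such that

1. $S$ is an obnoxious $p$-center with respect to $\tilde\ell$;
2. $a_j\le\tilde\ell_j\le\ell_j+u_j^+$ for all $j$;
3. subject to these conditions, $\sum_j\big(c_j^+(\tilde\ell_j-\ell_j)^++c_j^-(\ell_j-\tilde\ell_j)^+\big)$ is minimum.

Running times count arithmetic operations and comparisons on real numbers. Implied constants may depend on $\rho$.

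Until the end of Sect. 3 we assume $\rho\ge1/2$. Put $r_j=1$ if part $j$ joins two points of $S$, $r_j=\rho$ if it joins a point of $S$ to a vertex, and $r_j=2\rho$ if it is a free edge. Let

$$R_e=\sum_{j\in J_e}r_j=2\rho+(p_e-1)^+,\qquad k=q-1 .$$

An *allocation* is a vector $t=(t_e)_{e\in E}$ of nonnegative integers with sum $k$.

**Lemma 2.1** (optimality criterion) *The set $S$ is an obnoxious $p$-center with respect to $\tilde\ell$ if and only if there are a number $z>0$ and an allocation $t$ such that*

$$\tilde\ell_j\ge r_jz\quad\text{for all parts } j \text{ of occupied edges},\tag{2}$$

$$\tilde\ell(e):=\sum_{j\in J_e}\tilde\ell_j\le(R_e+t_e)z\quad\text{for all } e\in E.\tag{3}$$

*Proof* For $z>0$, we have $F(X)\ge z$ if and only if, along every edge, the points of $X$ are at least $\rho z$ from both ends and at least $z$ from each other. Indeed, a path that joins two such points through a vertex has length at least $2\rho z\ge z$. The same equivalence holds with strict inequalities. In particular, (2) says that $F(S)\ge z$.

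Let $\nu_e$ be the least integer $\nu\ge0$ with $\tilde\ell(e)\le(2\rho+\nu)z$. This is the largest number of points that fit on $e$ under the strict inequalities. Hence $\max F\le z$ if and only if $\sum_e\nu_e\le p-1$.

Condition (2) implies $\nu_e\ge(p_e-1)^+$, and $\sum_e(p_e-1)^+=p-q$. So, under (2), the inequality $\sum_e\nu_e\le p-1$ holds if and only if (3) holds for some allocation. Finally, $S$ is optimal if and only if $\max F\le z\le F(S)$ for some $z>0$. □

For $p=1$ we have $t=0$, and the lemma says that the prescribed point bisects a longest edge.

## 3 The solution algorithm

### 3.1 Reduction to one variable

Fix $z$ and $t$. Condition (2) can be met only if $z\le z_{\max}:=\min_j(\ell_j+u_j^+)/r_j$, and it causes the cost

$$P(z)=\sum_j c_j^+(r_jz-\ell_j)^+ .$$

Here the minimum and the sum run over the parts of occupied edges. No further increase is useful, and no part needs to be reduced below $r_jz$. The cheapest reductions $y_j$ that enforce (3) on an edge $e$ with $t_e=\tau$ are therefore given by the continuous knapsack problem

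$$D_e(\tau,z)=\min\Big\{\sum_{j\in J_e}c_j^-y_j:\ \sum_{j\in J_e}\big((\ell_j-r_jz)^+-y_j\big)\le\tau z,\quad 0\le y_j\le\min\{u_j^-,(\ell_j-r_jz)^+\}\Big\},\tag{4}$$

where $\min\emptyset=\infty$. The resulting lengths are positive. By Lemma 2.1, $p$-IOCP amounts to minimizing

$$\Phi(z)=P(z)+\min_t\sum_{e\in E}D_e(t_e,z),$$

where we set $\Phi(z)=\infty$ for $z>z_{\max}$.

We shall also use the variable $w=1/z$. For $\lambda\ge0$ let $b_j(\lambda)=\ell_j$ if $\lambda<c_j^-$, and $b_j(\lambda)=a_j$ otherwise. Put

$$A_e(\lambda,w)=\sum_{j\in J_e}\big(b_j(\lambda)w-r_j\big)^+ .$$

Problem (4) is solved by reducing the parts in order of increasing $c_j^-$. The upper bound on $y_j$ equals $(\ell_j-r_jz)^+-(a_j-r_jz)^+$. Hence the amount removed at a unit cost greater than $\lambda$ is $z(A_e(\lambda,w)-\tau)^+$, and

$$D_e(\tau,z)=z\,f_{e,\tau}(w),\qquad f_{e,\tau}(w)=\int_0^\infty\big(A_e(\lambda,w)-\tau\big)^+d\lambda .\tag{5}$$

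The integral is infinite exactly when (4) is infeasible.

By (5), $D_e(\tau,\cdot)$ is nonincreasing and vanishes for $z\ge\max_j\ell_j/r_j$. The function $P$ is nondecreasing and vanishes for $z\le\min_j\ell_j/r_j$. It thus suffices to minimize $\Phi$ on

$$I=[z_-,z_+],\qquad z_-=\min_j\ell_j/r_j,\qquad z_+=\min\{z_{\max},\ \max_j\ell_j/r_j\}.$$

The instance is feasible if and only if $\Phi(z_+)<\infty$.

An *item* is a pair $(e,i)$ with $e\in E$ and an integer $i\ge1$. Its *gain* is

$$g_{e,i}(w)=\int_0^\infty\min\big\{1,(A_e(\lambda,w)-i+1)^+\big\}\,d\lambda .\tag{6}$$

Gains are nondecreasing in $w$ and nonincreasing in $i$, and $f_{e,\tau}=\sum_{i>\tau}g_{e,i}$. The gain $g_{e,i}$ is infinite exactly where $f_{e,i-1}$ is. Elsewhere it equals $f_{e,i-1}-f_{e,i}$ and is at most $\max_jc_j^-$.

An allocation $t$ *selects* the items $(e,i)$ with $i\le t_e$. It is *greedy at $w$* if it selects $k$ items of largest gain. Since $\sum_ef_{e,t_e}(w)$ is the total gain of the unselected items, a greedy allocation attains the minimum in the definition of $\Phi(1/w)$. This is the usual greedy rule of convex resource allocation (Ibaraki and Katoh 1988).

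**Lemma 3.1** *After $\mathcal O(N\log N)$ preprocessing time, the following hold.*

(a) *The function $f_{e,\tau}$ is finite on an interval $(0,\bar w]$ or $(0,\infty)$. There it is continuous and consists of $\mathcal O(|J_e|)$ linear pieces, which can be computed in $\mathcal O(|J_e|)$ time.*

(b) *For given $w$, a greedy allocation and $\Phi(1/w)$ can be computed in $\mathcal O(N+k\log N)$ time.*

*Proof* Number the parts of $e$ so that $c_1^-\le\dots\le c_n^-$, and sort the finite values among $r_j/\ell_j$ and $r_j/a_j$. For $0\le s\le n$ let

$$A^s(w)=\sum_{j\le s}(a_jw-r_j)^++\sum_{j>s}(\ell_jw-r_j)^+ .$$

By (5), $f_{e,\tau}$ is finite exactly where $A^n\le\tau$, and it is continuous there. Let $s$ be the least index with $A^s(w)\le\tau$. If $s=0$, then $f_{e,\tau}(w)=0$. Otherwise

$$f_{e,\tau}(w)=\sum_{j<s}c_j^-\big((\ell_jw-r_j)^+-(a_jw-r_j)^+\big)+c_s^-\big(A^{s-1}(w)-\tau\big).$$

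As $w$ grows, $s$ never decreases. The functions $A^s$, $A^{s-1}$ and the sum over $j<s$ remain affine until $s$ changes or $w$ passes one of the sorted values. Each such step changes their coefficients by one term. This proves (a).

For fixed $w$ and growing $\tau$, the index $s$ never increases. Thus the first $i$ gains of $e$ can be generated successively in $\mathcal O(|J_e|+i)$ total time. Keep the next gain of every edge in a heap and extract the maximum $k$ times. This proves (b). □

**The case $q=1$.** Here $t=0$. The function $\Phi$ is finite at the points $z\in I$ with $z\ge\max_ja_j/r_j$, and there

$$\Phi(z)=P(z)+\sum_jc_j^-(\ell_j-r_jz)^+ .$$

This function is convex with at most $N$ break points. As in Alizadeh and Burkard (2013), evaluate its slopes at the median break point, discard half of the break points, and add the terms that have become affine to one running affine function. Repeating this gives a minimizer in $\mathcal O(N)$ time.

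From now on let $q\ge2$, and assume that the instance is feasible. By Lemma 3.1(a), $\Phi$ is lower semicontinuous. Let $z^*$ be its largest minimizer in $I$.

### 3.2 Locating the optimum

Although $\Phi$ is not convex, it satisfies the convexity inequality on widely separated triples. Put

$$K=2k+1,\qquad C=2K.$$

Since $r_j\ge1/2$, we have $r_j+k\le Kr_j$ for every part.

**Lemma 3.2** *Let $0<Cz_1\le z_2$ and $Cz_2\le z_3$, and write $z_2=(1-\theta)z_1+\theta z_3$. Then*

$$\Phi(z_2)\le(1-\theta)\Phi(z_1)+\theta\Phi(z_3).$$

*Proof* We may assume that $\Phi(z_1)$ and $\Phi(z_3)$ are finite. Then $z_2\le z_{\max}$. Note that $0<\theta\le z_2/z_3\le1/C$.

Call part $j$ *long* if $\ell_j\ge Kr_jz_2$, and *short* otherwise. Let $c^*$ be the largest coefficient $c_j^-$ of a long part, or $0$ if there is no long part. Define the convex function

$$B(z)=P(z)+\sum_{j\text{ long}}c_j^-(\ell_j-r_jz)^+-kc^*z .$$

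For any allocation and any solutions of (4), the nonnegative numbers $(\ell_j-r_jz)^+-y_j$ sum to at most $kz$. In particular $y_j\ge(\ell_j-Kr_jz)^+$ for all $j$. It follows that

$$\Phi(z_1)\ge B(z_1)+\sum_{j\text{ short}}c_j^-(\ell_j-Kr_jz_1)^+,\qquad \Phi(z_3)\ge B(z_3).\tag{7}$$

Feasibility at $z_1$ also gives $a_j\le Kr_jz_1\le r_jz_2$ for all $j$. So the bounds $u_j^-$ impose no restriction in (4) at $z_2$.

At $z_2$, give all $k$ units to the edge of a long part attaining $c^*$, if there is one, and reduce that part to $(r_j+k)z_2$. Reduce every other part that exceeds $r_jz_2$ to $r_jz_2$. This shows

$$\Phi(z_2)\le B(z_2)+\sum_{j\text{ short}}c_j^-(\ell_j-r_jz_2)^+ .\tag{8}$$

For a short part, $\theta\ell_j\le r_jz_2/2$ and $Kr_jz_1\le r_jz_2/2$. Therefore

$$(1-\theta)(\ell_j-Kr_jz_1)\ge\ell_j-\theta\ell_j-Kr_jz_1\ge\ell_j-r_jz_2 .$$

Taking positive parts and using (7), (8) and the convexity of $B$ proves the claim. □

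**Lemma 3.3** *With $\mathcal O(\log N)$ evaluations of $\Phi$ and $\mathcal O(N\log N)$ further time, one can find a set $Z$ of $\mathcal O(\log q)$ positive numbers such that $z^*\in[z/2,z]$ for some $z\in Z$.*

*Proof* The case $z_-=z_+$ is trivial. Otherwise, call the endpoints of $I$ and all numbers $\ell_j/r_j$ and $a_j/r_j$ in $I$ *critical*, and sort them. For a critical value $\eta$, compare $\Phi(\eta)$ with $\Phi(C\eta)$.

- *If $\Phi(\eta)\ge\Phi(C\eta)$, then $z^*>\eta/C$.* Suppose that $z^*\le\eta/C$. Then $\Phi(\eta)$ is finite because $z^*\le\eta\le z_{\max}$. Lemma 3.2 for $(z^*,\eta,C\eta)$ gives $\Phi(\eta)\le\Phi(z^*)$, contrary to the choice of $z^*$.
- *If $\Phi(\eta)<\Phi(C\eta)$, then $z^*<C^2\eta$.* Otherwise Lemma 3.2 for $(\eta,C\eta,z^*)$ would give $\Phi(C\eta)\le\Phi(\eta)$.

Run a binary search that maintains critical values $\eta<\eta'$ with $\eta/C<z^*<C^2\eta'$. It starts with $z_-,z_+$ and ends when $\eta,\eta'$ are consecutive. The outcomes of the comparisons need not be monotone for this.

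We claim that $z^*\notin U:=(\eta,\eta'/K)$. For $b\in\{\ell_j,a_j\}$, either $b/r_j\le\eta$ or $b/r_j\ge\eta'$. Accordingly, $(b-r_jz)^+$ either vanishes on $U$ or is affine and greater than $kz$ on $U$. By (5), for $\tau\le k$ the function $D_e(\tau,\cdot)$ is affine or identically infinite on $U$. The function $P$ is affine on $U$ as well.

If $z^*\in U$ and $t$ is greedy at $1/z^*$, then $P+\sum_eD_e(t_e,\cdot)$ is affine on $U$ and has a minimum at $z^*$. It is therefore constant, which contradicts the maximality of $z^*$.

Hence $z^*\in(\eta/C,\eta]\cup[\eta'/K,C^2\eta')$. This set is covered by $\mathcal O(\log C)=\mathcal O(\log q)$ intervals of the form $[z/2,z]$. □

### 3.3 Discarding items

The next step is a proximity argument, in the spirit of Hochbaum (1994). For each $z\in Z$ compute an allocation $t^z$ that is greedy at $1/z$, and put

$$T_e=\min\Big\{k,\ 2\max_{z\in Z}t^z_e+\lceil R_e\rceil+2\Big\}.$$

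Call the items $(e,i)$ with $i\le T_e$ *retained*. All items selected by some $t^z$ are retained.

**Lemma 3.4** *Some allocation that is greedy at $w^*=1/z^*$ selects only retained items.*

*Proof* Choose $z\in Z$ with $z^*\in[z/2,z]$, and put $w=1/z$ and $t=t^z$. Then $w\le w^*\le2w$. Since $(2x-r)^+\le2(x-r)^++r$ for $r\ge0$,

$$A_e(\lambda,w^*)\le2A_e(\lambda,w)+R_e .$$

It suffices to show that, for every item $(e,i)$ with $i>T_e$, there are $k$ retained items whose gain at $w^*$ is at least $g_{e,i}(w^*)$. If $T_e=k$, take $(e,1),\dots,(e,k)$.

Otherwise $i-1\ge2(t_e+1)+R_e$. If the integrand of $g_{e,i}(w^*)$ in (6) is positive at $\lambda$, then $A_e(\lambda,w^*)>i-1$. This implies $A_e(\lambda,w)>t_e+1$, so the integrand of $g_{e,t_e+1}(w)$ equals $1$ at $\lambda$. Consequently, for each of the $k$ items $(e',i')$ selected by $t$,

$$g_{e,i}(w^*)\le g_{e,t_e+1}(w)\le g_{e',i'}(w)\le g_{e',i'}(w^*).\qquad\square$$

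Free edges have $R_e=2\rho$, and each $t^z$ has sum $k$. Hence

$$\sum_{e\text{ free}}(T_e+1)=\mathcal O(m+q\log q),\qquad\sum_{e\text{ occupied}}(T_e+1)|J_e|=\mathcal O(pq).\tag{9}$$

By Lemma 3.1(a), the functions $f_{e,\tau}$ with $0\le\tau\le T_e$ have $\mathcal O(m+pq)$ pieces in total. So do the gains of the retained items.

### 3.4 The sweep

Let $\mathcal B$ consist of $1/z_+$, $1/z_-$, the break points of $wP(1/w)$, and the break points of all $f_{e,\tau}$ with $\tau\le T_e$, including the right ends of their finite domains.

For an allocation $t\le T$, the cost $P(z)+\sum_eD_e(t_e,z)$ is continuous and piecewise affine in $z$ on its closed finite domain in $I$. The break points and the ends of this domain are reciprocals of points of $\mathcal B$. By Lemma 3.4 we obtain

$$\min\Phi=\min_{w\in\mathcal B,\ 1/w\in I}\ \frac1w\Big(wP(1/w)+\min_{t\le T}\sum_ef_{e,t_e}(w)\Big).\tag{10}$$

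The inner minimum is attained by selecting the $k$ retained items of largest gain. We follow these items as $w$ increases from $0$ to $1/z_-$.

Replace infinite gains by $\Gamma=1+\max_jc_j^-$, which preserves their order. The gains are then nondecreasing, left-continuous and piecewise linear, with at most one jump each. For a free edge $e$ consisting of part $j$, the gain $g_{e,i}$ equals

$$c_j^-\min\{1,(\ell_jw-2\rho-i+1)^+\}$$

as long as $a_jw\le2\rho+i-1$, and $\Gamma$ afterwards. We call such a function, or a vertical translate of it, a *ramp*. A ramp has at most three horizontal pieces and at most one rising piece. To the left of its rising piece, it lies above the supporting line of that piece.

To remove ties, number the retained items so that $(e,i)$ precedes $(e,i+1)$, and add $\varepsilon^\nu$ to the $\nu$-th gain. For sufficiently small $\varepsilon>0$, no two pieces overlap. A crossing of the $\mu$-th and $\nu$-th functions has an abscissa of the form $w_0+(\varepsilon^\mu-\varepsilon^\nu)/\beta$, with $w_0$ and $\beta\neq0$ independent of $\varepsilon$. Hence crossings have distinct abscissae, none of them in $\mathcal B$.

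The $k$ largest perturbed functions always correspond to an allocation, and at points of $\mathcal B$ this allocation attains the inner minimum in (10). We treat $\varepsilon$ symbolically. Each test involves a bounded number of functions and takes constant time.

An *$h$-crossing* of a family of functions is a crossing at which its $h$-th and $(h+1)$-st largest members change places. We use two known bounds for $n$ line segments in general position in the plane and an integer $h\ge1$.

- **(A)** There are $\mathcal O(nh\,\alpha(n))$ crossings with fewer than $h$ segments vertically above them (Clarkson and Shor 1989; Sharir 1991).
- **(B)** There are $\mathcal O(n^{4/3})$ crossings with exactly $h-1$ segments vertically above them (Dey 1998).

In the next proof, the counting by slopes adapts an argument of Alon and Győri (1986), and the division into intervals follows Agarwal et al. (1998).

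**Lemma 3.5** *Suppose that the perturbed gains consist of $n_1$ ramps and of other functions with $n_2$ pieces in total. Put $M=n_1+n_2\alpha(n_2)$. For every $h\ge1$ there are $\mathcal O(Mh^{1/3})$ $h$-crossings.*

*Proof* We may assume that there are more than $h$ functions, so that $M>h$. We first show that the family of ramps has $\mathcal O(n_1h)$ $h'$-crossings with $h'\le2h$ in total. At a crossing, a rising piece overtakes a piece of smaller slope.

The number of ramps above a given horizontal piece never decreases, and it increases whenever the piece is overtaken. So each horizontal piece takes part in at most $2h$ of these crossings.

Now fix a rising piece $L$. For $w$ in its domain, count the rising pieces of smaller slope that end to the right of $w$ and whose supporting lines lie above $L$ at $w$. This count never increases, and it drops whenever $L$ overtakes a rising piece. The counted pieces belong to distinct ramps that lie above $L$ at $w$. The count is therefore at most $2h$ just before each crossing under consideration. Hence $L$ overtakes a rising piece in at most $2h$ of these crossings, which proves the bound for ramps.

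For the family of the other functions, the corresponding number is $\mathcal O(n_2h\,\alpha(n_2))$ by (A). By averaging, there is $h'\in\{h+1,\dots,2h\}$ for which the two families, taken separately, have $\mathcal O(M)$ $h'$-crossings. Call these crossings and the ends of all pieces *events*.

Cut the axis into $\mathcal O(M/h)$ open intervals, each containing at most $h$ events counted with multiplicity. An event replaces at most one of the $h'$ largest members of a family. So within one interval only $\mathcal O(h)$ functions, with $\mathcal O(h)$ pieces, are ever among the $h'$ largest of their family. They always include the $h+1$ largest functions overall. By (B), the interval contains $\mathcal O(h^{4/3})$ $h$-crossings. Each cut point carries at most one more. Summing over the intervals proves the lemma. □

**Lemma 3.6** *The minimum in (10) can be found in $\mathcal O((m+pq\,\alpha(p))\,q^{1/3}\log N)$ time.*

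*Proof* We trace the $k$-th largest function by the sweep of Edelsbrunner and Welzl (1986). Store the supporting lines of the current pieces above it in one dynamic envelope structure, and those below it in another. The dynamic convex hull of Brodal and Jacob (2002) supports insertions, deletions, extreme point queries and tangent queries in amortized logarithmic time. By duality, these queries evaluate an envelope at a given abscissa and intersect it with a given line.

Two intersection queries give the next crossing on the $k$-th largest function, which is a $(k-1)$-crossing or a $k$-crossing. It is processed with $\mathcal O(1)$ updates. At the end of a piece we replace one line and restore the partition with $\mathcal O(1)$ queries and updates. Simultaneous ends are handled one at a time. By (9), Lemma 3.5 applies with $M=\mathcal O(m+pq\,\alpha(p))$. Thus there are $\mathcal O((m+pq\,\alpha(p))q^{1/3})$ steps, each taking amortized time $\mathcal O(\log N)$.

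For the current allocation $t$, we also maintain the number of infinite terms in $wP(1/w)+\sum_ef_{e,t_e}(w)$ and the two coefficients of the sum of the finite terms. They change only at the $\mathcal O(m+pq)$ break points, which are sorted in advance, and when some $t_e$ changes. In the latter case the new piece is found by binary search. At each $w\in\mathcal B$ we can therefore evaluate the expression in (10) in constant time. As all functions are left-continuous, we do so before processing the pieces that end at $w$. □

**Procedure P-C** (solves $p$-IOCP for $q\ge2$)

1. Perform the preprocessing of Lemma 3.1. If $\Phi(z_+)=\infty$, report infeasibility.
2. Compute $Z$ by Lemma 3.3.
3. Compute the allocations $t^z$, the numbers $T_e$, and the functions $f_{e,\tau}$ for $\tau\le T_e$.
4. Find a minimizer $w$ in (10) by Lemma 3.6, and put $z=1/w$.
5. Compute a greedy allocation at $w$ and optimal solutions $y_j$ of (4). Return $\tilde\ell_j=\max\{\ell_j,r_jz\}-y_j$ on occupied edges and $\tilde\ell_j=\ell_j-y_j$ on free edges.

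Steps 1–3 and 5 take $\mathcal O((N+k\log N)\log N+pq)$ time. Since $k\log N\le k^2+\log^2N=\mathcal O(m+pq)$, this is within the bound for Step 4. We have proved the main result.

**Theorem 3.7** *Let $\rho\ge1/2$ be fixed. On an unweighted network with $m$ edges, the inverse obnoxious $p$-center location problem for $p$ interior points on $q$ edges can be solved in*

$$\mathcal O\big((m+pq\,\alpha(p))\,q^{1/3}\log(m+p)\big)$$

*time. In particular, $\mathcal O(m\log m)$ time suffices for every fixed $p$. If $q=1$, then $\mathcal O(m+p)$ time suffices.*

## 4 Lower bounds

Linear time is already impossible for two facilities.

**Theorem 4.1** *Fix $\rho\ge1/2$ and $p\ge2$. Every algebraic computation tree that computes the optimal cost of $p$-IOCP has depth $\Omega(m\log m)$, even on paths with $q=2$.*

*Proof* Deciding membership in a subset of $\mathbb R^n$ with $Q$ connected components requires depth $\Omega(\log Q)-\mathcal O(n)$ (Ben-Or 1983). So deciding whether $\xi\in\mathbb R^n$ is a permutation of $(1,\dots,n)$ requires depth $\Omega(n\log n)$. We reduce this problem to $p$-IOCP with $\mathcal O(n)$ operations.

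First reject $\xi$ unless $0\le\xi_i\le n$ for all $i$ and $\sum_i\xi_i^2=\sum_{i=1}^ni^2$. Put

$$\varphi_\xi(s)=\sum_{i=1}^n(\xi_i-s)^+,\qquad\varphi(s)=\sum_{i=1}^n(i-s)^+ .$$

Both functions have the integral $\frac12\sum_ii^2$ over $[0,n]$. Hence $\varphi_\xi\ge\varphi$ on $[0,n]$ if and only if they coincide there. Comparing slopes shows that this happens if and only if $\xi$ is a permutation of $(1,\dots,n)$.

For $h=0,\dots,n$ define

$$G_h(s)=n^2+2n-s+\sum_{i=n-h+1}^n(i-s).$$

The function $G_h$ has slope $-(h+1)$. On $[0,n]$ we have $n\le G_h\le4n^2$ and

$$\max_hG_h(s)=n^2+2n-s+\varphi(s).$$

Let $z_0=4n^2$ and $Y=2\rho z_0$, and write $z=z_0+s/(2\rho)$. Form a path from the following $2n+3$ edges.

- Two edges carry $1$ and $p-1$ points of $S$. Their parts have $\ell_j=r_jz_0$, $u_j^-=0$ and $u_j^+=r_jn/(2\rho)$. Choose their coefficients $c_j^+$ so that $P(z)=\gamma s$ for $s\ge0$, where $\gamma=\sum_{h=0}^n(h+1)-1$.
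- For $i=1,\dots,n$, there is a free edge of length $Y+\xi_i$ with $c^-=1$.
- For $h=0,\dots,n$, there is a free edge of length $Y+G_h(0)/(h+1)$ with $c^-=h+1$.

Every free edge may be reduced to length $Y$. All remaining data are zero.

Here $k=1$, so some occupied edge has $t_e=0$. This forces $s\ge0$, and the upper bounds force $s\le n$. For $s\in[0,n]$, the occupied edges need no reduction. The values $D_e(0,z)$ of the free edges are $(\xi_i-s)^+$ and $G_h(s)$, respectively. Moreover $D_e(1,z)=0$, since every free edge has length at most $Y+4n^2\le(2\rho+1)z$.

It is therefore optimal to give the single unit to an edge with largest $G_h(s)$. We get

$$\Phi(z)=\gamma s+\varphi_\xi(s)+\sum_hG_h(s)-\max_hG_h(s)=\Phi_0+\varphi_\xi(s)-\varphi(s),$$

where $\Phi_0=\sum_hG_h(0)-n^2-2n$. Thus the optimal cost is at least $\Phi_0$ if and only if $\xi$ is a permutation. An additional edge of length $Y$ handles even values of $m$. □

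Next we show that the threshold $\rho=1/2$ is sharp, unless $\mathcal P=\mathcal{NP}$. Related hardness results for forward dispersion problems are due to Tamir (1991) and Grigoriev et al. (2021).

**Proposition 4.2** *For every fixed rational $\rho\in(0,1/2)$, deciding the feasibility of $p$-IOCP is strongly co-$\mathcal{NP}$-hard when $p$ is part of the input.*

*Proof* Let a connected graph $H$ with $\mu$ edges and an integer $\kappa\ge1$ be an instance of the independent set problem. Fix a rational $\delta$ with $0<\delta<\min\{\rho,\frac12-\rho\}$. Give the edges of $H$ length $1+2\delta$, and attach to each vertex a pendant edge of length $\rho+\frac12-\delta$.

Put $p=\mu+\kappa$ and $b=\lceil1/(2\rho)\rceil$. Attach to one vertex a path of $pb$ edges of length $2\rho$, and let $S$ consist of the midpoints of every $b$-th edge of this path. Then $F(S)=1$. Set all modification bounds to zero. The instance is infeasible if and only if some set $X$ of $p$ points has $F(X)>1$.

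Such a set avoids the attached path and has at most one point on every other edge. Let $U$ be the set of vertices of $H$ whose pendant edges contain a point of $X$. The point on the pendant edge at $u\in U$ is less than $\frac12-\delta$ from $u$. A point of $X$ on an edge $uv$ with $u,v\in U$ would therefore be more than $\frac12+\delta$ from both ends, which is impossible. If $U$ spans $\mu'$ edges, then $p\le\mu-\mu'+|U|$. Deleting one end of each of these edges from $U$ leaves an independent set of size at least $\kappa$.

Conversely, let $U$ be an independent set of size $\kappa$, and let $\varepsilon>0$ be small. For each $u\in U$, place a point at distance $\frac12-\delta-\varepsilon$ from $u$ on its pendant edge, and a point at distance $\frac12+\delta+2\varepsilon$ from $u$ on each incident edge of $H$. Take the midpoints of the remaining edges of $H$. These $p$ points are more than $\rho$ from all vertices and more than $1$ from each other. □

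Vertex weights make even the single-facility problem hard, however close they are to each other.

**Proposition 4.3** *Fix a rational $\delta\in(0,1]$. Let $p=1$, and replace (1) by $F(x)=\min_vd(v,x)/\rho_v$ with given $\rho_v\in\{1,1+\delta\}$. Then the inverse problem is strongly $\mathcal{NP}$-hard.*

*Proof* Take an instance of set cover. For every set $Q$ create an edge $v_Qv_Q'$ of length $\delta$, which may be reduced to $\delta/2$ at unit cost $2/\delta$. All other lengths are fixed.

For every element $i$ create an edge $x_ix_i'$ of length $2+\delta/4$. Join $x_i$ to $v_Q$ by an edge of length $\delta/4$ whenever $i\in Q$. Join all $v_Q$ to a new vertex by edges of length $2$. Attach to this vertex a pendant edge of length $2$, whose midpoint $s$ is the prescribed point. Put $\rho_v=1+\delta$ for the vertices $v_Q'$, and $\rho_v=1$ for all others.

Under every admissible modification, $F(s)=1$ and $F\le1$ on all edges other than the $x_ix_i'$. The point of $x_ix_i'$ at distance $y$ from $x_i$ has $F>1$ if and only if

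$$1<y<1+\delta/4\qquad\text{and}\qquad y+\min_Qd(x_i,v_Q')>1+\delta .$$

So $s$ is optimal if and only if every $x_i$ is within distance $3\delta/4$ of some $v_Q'$. This means that $i$ belongs to a set $Q$ whose edge has been reduced to $\delta/2$, at cost $1$. The optimal cost therefore equals the minimum size of a cover. □

## 5 Conclusion and further research

For unweighted networks and fixed $\rho\ge1/2$, the inverse obnoxious center problem is solvable in polynomial time for any number of prescribed interior points. For a fixed number of points its algebraic complexity is now determined: it is $\Theta(m)$ for $p=1$ and $\Theta(m\log m)$ for $p\ge2$.

When $p$ grows with $m$, our bound is not known to be tight. The factor $q^{1/3}$ comes only from bound (B), so any improvement of (B) improves Theorem 3.7. For halving lines, a power saving over Dey's bound has been announced (OpenAI 2026), but our analysis needs such a bound for line segments. It would also be interesting to reduce the term $pq$ and to determine the complexity of the vertex-weighted problem on trees.
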